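# Interior-Point Gradient Methods on Nonnegative Least Squares: Circulating Iterates and Undecidable Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Zhang implies that the iterates of the interior-point gradient algorithm converge on a nonnegative least squares problem whose matrix $A$ has full column rank. We study how far the rank condition can be removed for the sign-dependent affine scaling and its analogues with higher integer exponents. Let $\hat\alpha$ be the algorithm's cap on the step. If $\hat\alpha\|A\|^2<2$, the iterates converge at every rank. Arbitrarily close above this threshold, and with exact line search, we construct rational problems on which the iterates, from an open set of starting points, circulate forever near a closed curve of solutions. The curve can be an affine copy of any smooth simple closed curve. On a single such problem it is undecidable whether the exact iterates from a given rational starting point converge.

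**Key Words.** Interior-point gradient method, affine scaling, nonnegative least squares, non-convergence, undecidability.

## 1 Introduction

Convergence theorems for descent methods usually assert that all limit points are stationary. One expects a single limit point as well, unless the objective is contrived. Absil, Mahony and Andrews [1] confirmed this for analytic functions under angle and sufficient-decrease conditions, while the convex counterexamples of Bolte and Pauwels [5] are built from infinitely many prescribed level sets. Interior-point scalings, however, degenerate at the boundary and need not satisfy an angle condition.

In this paper we examine the question on the nonnegative least squares problem

$$\min\{f(x):=\tfrac12\|Ax-b\|^2 : x\in\Re^n,\ x\ge0\}. \tag{1}$$

Zhang [19] proved that the limit points of his interior-point gradient (IPG) algorithm, with any so-called consistent scaling, are KKT points. He also proved that bounded iterates converge when $f$ is *L-nonlinear*. This means that near each $\hat x$ no other point satisfies both $f(x)=f(\hat x)$ and $\nabla f(\hat x)^T(x-\hat x)=0$. For (1) these two equations amount to $A(x-\hat x)=0$, so L-nonlinearity is full column rank.

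One might take the rank condition to be an artifact of the proof. We show that this is so for short steps, but that slightly longer steps allow the iterates to circulate forever. Moreover, no condition that an algorithm can check then characterizes convergence from a given starting point.

Affine scaling goes back to Dikin [11]. First-order versions were analyzed by Tseng, Bomze and Schachinger [18] and by Bomze et al. [6], who obtained rates for quadratic programs; [18] also proves convergence of the iterates for a range of exponents. Recently Chen, Fan and So [8] proved convergence of bounded Bregman iterates for subanalytic objectives and a broad class of kernels with closed domain. That class excludes the logarithmic kernel associated with affine scaling.

### 1.1 The scaling

Following Coleman and Li [9] (see also [10]), the scalings in [19] are built from a vector that depends on the signs of the gradient. For (1) it is

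$$[h(x)]_i=\begin{cases}\min(1,[x]_i), & [\nabla f(x)]_i>0,\\ 1, & \text{otherwise.}\end{cases} \tag{2}$$

Thus a variable above one is scaled as if it were free, whereas a variable in $(0,1)$ rises more readily than it falls. Our constructions rest on this asymmetry.

### 1.2 Notations

Norms are Euclidean or spectral. We write $[x]_i$ for a component and $\mathbf 1$ for the vector of ones. Products $\circ$, powers, absolute values and positive parts $(\cdot)_+$ of vectors are taken by components. When the iteration count is omitted, a prime marks the next iterate.

Section 2 recalls the algorithm, and Section 3 states the results. The proofs occupy Section 4. Section 5 gives an instance with fourteen variables, and Section 6 discusses related work and limitations.

## 2 Interior-Point Gradient Algorithm

The IPG algorithm has parameters $\tau\in(0,1)$ and $\hat\alpha\ge1$. From $x_0>0$ it generates

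$$x_{k+1}=x_k-\alpha_k\,d_k\circ\nabla f(x_k),\qquad 0<\alpha_k\le\min(\hat\alpha,\tau_k\hat\alpha_k), \tag{3}$$

where $d_k>0$, $\tau_k\in[\tau,1)$, and $\hat\alpha_k$ is the step to the boundary. The scalings $d_k=[h(x_k)]^p$ with $p\ge1$ are consistent in the sense of [19], and $p=2$ is *affine scaling*.

By *exact line search* we mean

$$\alpha_k=\min(\hat\alpha,\tau_k\hat\alpha_k,\alpha_k^*),\qquad \alpha_k^*=\frac{\nabla f(x_k)^T(d_k\circ\nabla f(x_k))}{\|A(d_k\circ\nabla f(x_k))\|^2}. \tag{4}$$

This is the rule used for (1) in [19, Section 5]. It conforms to the Armijo–Wolfe procedure of that paper when the Armijo constant is at most $1/2$.

We record three elementary facts.

**Proposition 1.** *(i) If $d_k=[h(x_k)]^p$ with $p\ge2$ and $\|h(x_k)\circ\nabla f(x_k)\|\le\tau$, then $\tau_k\hat\alpha_k\ge1$.*

*(ii) Under (4), the iterates for $f/\hat\alpha$ with cap $\hat\alpha$ are those for $f$ with cap $1$.*

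*(iii) Every rational positive semidefinite matrix is a finite sum of matrices $oo^T$ with $o$ rational.*

*Proof.* In (i), a unit step removes at most the fraction $\tau$ of each component. In (ii), all three terms of the minimum are multiplied by $\hat\alpha$. For (iii), apply Lagrange's four-square theorem to the pivots of an $LDL^T$ factorization. $\square$

## 3 Main Results

The main theorem involves two notions, which we define first.

### 3.1 Circulation

**Definition 1 (Circulation).** *Let $\Gamma\subset\Re^\ell$ be a smooth embedded closed curve, and let $0<\eta<\frac12\operatorname{diam}\Gamma$. A sequence $\eta$-circulates around $\Gamma$ if it stays within distance $\eta$ of $\Gamma$ and every point of $\Gamma$ is within distance $\eta$ of one of its limit points.*

Such a sequence does not converge.

### 3.2 Counter programs

**Definition 2 (Two-counter program).** *A two-counter program has finitely many states and two counters with nonnegative integer values. One state is initial and one is the halting state. Each non-halting state either increments a counter and passes to a given state, or tests a counter. A test passes to one given state if the counter is zero; otherwise it decrements the counter and passes to a second given state. On input $m$ the counters start at $(m,0)$.*

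By a theorem of Minsky [16, Chapter 14], there is a program whose set of halting inputs is recursively enumerable but not recursive.

### 3.3 The threshold

**Theorem 1.** *Fix $\tau\in(0,1)$, a rational $\hat\alpha\ge1$, an integer $p\ge2$, a pair $\Gamma,\eta$ as in Definition 1, and a two-counter program. There exist rational $A$ and $b$ with*

$$\hat\alpha\|A\|^2<2+\eta,$$

*and an affine map $\xi:\Re^n\to\Re^\ell$ taking the solution set of (1) one-to-one onto a bounded polytope containing $\Gamma$, such that the IPG algorithm with $d_k=[h(x_k)]^p$ and exact line search behaves as follows.*

**(1)** *For all $x_0$ in a nonempty open subset of the positive orthant, $\{\xi(x_k)\}$ $\eta$-circulates around $\Gamma$.*

**(2)** *There are rational vectors $x^{(0)},x^{(1)},x^{(2)}$ such that*

$$x_0=x^{(0)}+2^{-m}x^{(1)}+4^{-m}x^{(2)}>0,\qquad m=0,1,2,\dots.$$

*From this point, $\{x_k\}$ converges if the program does not halt on input $m$, and $\{\xi(x_k)\}$ $\eta$-circulates around $\Gamma$ if it does.*

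**Theorem 2.** *Let $\{x_k\}$ satisfy (3) for problem (1), with any scalings and steps, and put $\bar\alpha=\hat\alpha\sup_k\|d_k\|_\infty$. If $\bar\alpha\|A\|^2<2$, then*

$$\sum_k\|x_{k+1}-x_k\|\le C\|\nabla f(x_0)\|,$$

*where $C$ depends only on $A$ and $\bar\alpha$. In particular, $\{x_k\}$ converges.*

We draw some consequences before giving the proofs.

- Since $h\le1$, the two theorems show that the constant $2$ is sharp. For consistent scalings, the limit in Theorem 2 is a solution by [19, Theorem 1].

- L-nonlinearity cannot be replaced by any property that all convex quadratics have, such as convexity, analyticity or an error bound. Assuming a bounded solution set does not help.

- With Minsky's program we obtain one problem for which the set of rational starting points giving convergence is not recursively enumerable. Hence every algorithm that issues only correct certificates of convergence misses some convergent runs on this problem.

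## 4 Proofs of the Theorems

Lemmas 1–3 prove part **(1)** of Theorem 1, Lemmas 4–6 prove part **(2)**, and Lemma 7 proves Theorem 2. For Theorem 1 we take $\hat\alpha=1$, as Proposition 1(ii) and (iii) permit.

The plan is as follows. One variable tends slowly to its bound, and the resulting decrease in $f$ lets the line search sustain a zigzag of infinite length. The asymmetry of (2) converts this zigzag into a drift along the solution set. A further block of variables runs the program and starts the zigzag if the program halts.

### 4.1 The drift field

Fix a rational $t_0\in(0,1)$ with $t_0^p>4/5$. Given a symmetric matrix $Q$, a matrix $N$ and a vector $a$, define

$$\begin{aligned} y(\xi)&=t_0\mathbf 1+N\xi, & K(\xi)&=\tfrac12\operatorname{Diag}\big(y(\xi)^{-p}-\mathbf 1\big),\\ j(\xi)&=\big(I+K(\xi)-Q/2\big)^{-1}a,\qquad & F(\xi)&=N^TK(\xi)\,|j(\xi)|. \end{aligned} \tag{5}$$

The field $F$ will turn out to be the drift.

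**Lemma 1.** *Let $\mathcal C\subset\Re^\ell$ be compact, $G:\mathcal C\to\Re^\ell$ continuous, and $\eta_1>0$. There are rational $Q$, $N$, $a\ne0$ and $\gamma>0$ such that $\|Q-I\|\le1/10$, the set $\{\xi:y(\xi)\ge0\}$ is bounded, and on $\mathcal C$*

$$(4/5)^{1/p}<y(\xi)<1,\qquad \|F(\xi)/\gamma-G(\xi)\|\le\eta_1.$$

*Proof.* The compositions of a fixed continuous non-polynomial function of one variable with affine functions span a dense subspace of the continuous functions on $\mathcal C$ [14]. Hence $G$ is within $\eta_1/2$ of a finite sum

$$G_0(\xi)=\sum_i|\phi_i(\xi)|\,m_i,$$

with rational affine functions $\phi_i$ and rational vectors $m_i\in\Re^\ell$.

Give $y$ one *motor* component for each term of this sum, and $\ell+1$ *sensor* components. For a small rational $\nu>0$, let $N\xi$ have motor components $\nu m_i^T\xi$ and sensor components

$$\nu^2[\xi]_1,\ \dots,\ \nu^2[\xi]_\ell,\ -\nu^2\mathbf 1^T\xi.$$

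The sensors make $\{\xi:y(\xi)\ge0\}$ bounded. The bounds on $y(\xi)$ hold for small $\nu$.

Put $K_0=(t_0^{-p}-1)/2>0$ and $K_1=pt_0^{-p-1}/2$. Let $C$ be the symmetric matrix with entry $\partial\phi_i/\partial[\xi]_l$ between motor $i$ and sensor $l\le\ell$, and zeros elsewhere. Set

$$M=(K_0+\tfrac12)(I+\nu_0C)^{-1},\qquad Q=2(1+K_0)I-2M,$$

where the rational $\nu_0>0$ is fixed so small that $\|Q-I\|\le1/10$. With $K_2=\nu_0K_1/(K_0+\frac12)$, let $j^\circ$ equal $1$ at the sensors and $\nu^2K_2\phi_i(0)$ at motor $i$. Take $a=Mj^\circ$.

Write $K(\xi)=K_0I+\tilde K$, so that $\tilde K=O(\nu)$ and $(M+\tilde K)j=Mj^\circ$. The vector $\tilde Kj^\circ$ equals $-K_1N\xi+O(\nu^4)$ at the sensors and is $O(\nu^3)$ at the motors. Therefore

$$j=j^\circ-M^{-1}\tilde Kj^\circ+O(\nu^3).$$

This is $1+O(\nu^2)$ at the sensors and $\nu^2K_2\phi_i(\xi)+O(\nu^3)$ at motor $i$. The sensor rows of $N$ sum to zero, so they contribute only $O(\nu^4)$ to $F$. Thus

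$$F=\nu^3K_0K_2\,G_0+O(\nu^4)$$

uniformly on $\mathcal C$. Take $\gamma=\nu^3K_0K_2$ with $\nu$ small. $\square$

Let $\rho(\xi)$ be the distance to $\Gamma$, and let $\mathcal C=\{\xi:\rho(\xi)\le\eta\}$. We may shrink $\eta$ and translate $\Gamma$. So assume that $\eta\le1/2$, that $\xi\ge\mathbf 1$ on $\mathcal C$, and that the nearest point $\pi(\xi)\in\Gamma$ is smooth near $\mathcal C$.

Let $\vartheta(\xi)$ be the arc-length parameter of $\pi(\xi)$, defined modulo the length of $\Gamma$. Let $G(\xi)$ be the sum of $\pi(\xi)-\xi$ and the unit tangent at $\pi(\xi)$. On $\Gamma$, both $G$ and $\nabla\vartheta$ equal that tangent. Hence, for small $\eta$, we have on $\mathcal C$

$$\nabla\rho^TG=-\rho\ \ \text{(off $\Gamma$)},\qquad \nabla\vartheta^TG\ge\tfrac12,\qquad \|\nabla\vartheta\|\le2. \tag{6}$$

We fix $Q,N,a,\gamma$ from Lemma 1 with $\eta_1=\eta/8$.

### 4.2 The least squares problem

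Let $\delta>0$ be a small rational number, and put $\epsilon=\delta^2$ and $\lambda=2+\delta$. Choose a rational $t_1\in(0,1)$ with $\kappa:=1-t_1^p\le\epsilon$.

For now, let $S$ be any rational symmetric matrix with $\|S\|\le\epsilon$, and let $w^\circ$ be a vector of the same order with components in $\{t_1,2\}$. The indices where $w^\circ$ equals $t_1$ are called *switches*, and index $1$ must be a switch. Constants in $O(\cdot)$ will not depend on $\delta$, $t_1$, $S$ or its order.

The variables are $x=(z,u,w,y,X)$, where $z$ and $u$ are scalars and $X\in\Re^\ell$. Put $\xi=\epsilon X$ and $e=y-y(\xi)$. Let $(\tilde u,v)$ be obtained from $(u-2,w-w^\circ)$ by the rotation

$$\tilde u=\tfrac35(u-2)+\tfrac45[w-w^\circ]_1,\qquad [v]_1=-\tfrac45(u-2)+\tfrac35[w-w^\circ]_1,$$

which leaves the other components unchanged. The objective is

$$f=\tfrac12(z+1)^2+\tfrac\lambda2(\tilde u+\epsilon a^Te)^2+\tfrac12e^TQe+\tfrac12v^T(I-S)v. \tag{7}$$

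By Proposition 1(iii), it has the form (1) with rational data. Its Hessian is orthogonally similar to $\operatorname{Diag}(1,\lambda,I,Q,0)+O(\epsilon)$, so $\|A\|^2=2+O(\delta)$.

The solutions are the feasible points where $z,\tilde u,e,v$ vanish. The map $\xi$ takes them one-to-one onto the bounded polytope $\{\xi\ge0:y(\xi)\ge0\}$, which contains $\Gamma$.

The derivatives of $f$ with respect to $\tilde u$, $y$ and $v$ are

$$r=\lambda(\tilde u+\epsilon a^Te),\qquad q=Qe+\epsilon ra,\qquad g=(I-S)v,$$

and $\nabla_Xf=-\epsilon N^Tq$. We use $(z,r,q,g,\xi)$ as rational affine coordinates on $\Re^n$. Put $\sigma=z^{p/2}(1+z)$. All iterates considered below satisfy

$$\xi\in\mathcal C,\qquad 0<z<\epsilon,\qquad |r|+\|q\|+\|g\|\le2\sigma. \tag{8}$$

At such a point $\tilde u,e,v=O(\epsilon)$, so $x>0$. Proposition 1(i) gives $\alpha=\min(1,\alpha^*)$. The variables $u$, $X$ and the non-switch components of $w$ have scaling one. The diagonal scaling matrix $D$ of the block $y$ has entries in $[3/4,1]$, and

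$$Dq=\Psi_y(q):=y^p\circ q_+-(-q)_+,\qquad \|I-QD\|\le\tfrac14+\tfrac1{10}=0.35.$$

The block $w$ moves by $-\alpha(\nabla_wf-s)$, where

$$[s]_i=\big(1-\min(1,[w]_i)^p\big)\,([\nabla_wf]_i)_+. \tag{9}$$

Here $[\nabla_wf]_1=\frac45r+\frac35[g]_1$, and $[\nabla_wf]_i=[g]_i$ for $i>1$. The vector $s$ is supported on the switches, and $\|s\|=O(\epsilon)(|r|+\|g\|)$. Let $\tilde s$ be $s$ with its first component multiplied by $3/5$. One iteration then reads

$$\begin{aligned} z'&=z-\alpha z^p(1+z), & \xi'&=\xi+\alpha\epsilon^2N^Tq,\\ e'&=e-\alpha(D+\epsilon^2NN^T)q, & g'&=g-\alpha(I-S)(g-\tilde s),\\ r'&=(1-\alpha\lambda)r+\tfrac45\alpha\lambda[s]_1+\epsilon\lambda a^T(e'-e),\quad & q'&=q+Q(e'-e)+\epsilon(r'-r)a. \end{aligned} \tag{10}$$

In particular, $\sigma'=(1+O(\epsilon))\sigma$.

### 4.3 Zigzag and drift

Put $\varphi=|r|/\sigma$, and let $\mathcal R$ be the set defined by

$$\xi\in\mathcal C,\quad 0<z<\epsilon,\quad 0<\varphi<1+\delta,\quad \|q\|<4\epsilon\|a\||r|,\quad \|g\|<\delta|r|.$$

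Its points satisfy (8). With $K$ and $j$ evaluated at $\xi$, define

$$q^*(r,\xi)=\epsilon\big(r(I+K)j+|r|K|j|\big),\qquad E=\frac{\|q-q^*(r,\xi)\|}{\epsilon|r|}.$$

Note that $E=O(1)$ on $\mathcal R$.

**Lemma 2.** *For small $\delta$, if $x\in\mathcal R$ and $\xi'\in\mathcal C$, then $x'\in\mathcal R$ and*

$$\alpha=1+O(\delta),\quad r'=-(1+O(\delta))r,\quad \varphi'\ge\min(\varphi,\tfrac12),\quad E'\le\tfrac12E+O(\delta).$$

*Proof.* On $\mathcal R$ we have $\|q\|+\|s\|=O(\epsilon|r|)$ and $\|g\|^2\le\epsilon r^2$. Dividing the numerator and denominator in (4) by $\sigma^2$ gives

$$\alpha^*=\frac{1+(1+O(\epsilon))\varphi^2}{z^p+(\lambda+O(\epsilon))\varphi^2}.$$

If $\varphi\le1/2$, then $\alpha^*>1$. Otherwise $\lambda\alpha^*=1+\varphi^{-2}+O(\epsilon)$. In both cases

$$\alpha\lambda-1=\min(1+\delta,\varphi^{-2})+O(\epsilon)=1+O(\delta).$$

By (10), $r'=-(\alpha\lambda-1+O(\epsilon))r$. This proves the first two estimates, and also

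$$\varphi'=(1+O(\epsilon))\min\big((1+\delta)\varphi,\ \varphi^{-1}\big).$$

The minimum is at most $\sqrt{1+\delta}$. Since $\epsilon=\delta^2$, we obtain $\min(\varphi,\frac12)\le\varphi'<1+\delta$.

Next, $g'=(1-\alpha)g+O(\epsilon|r|)=O(\epsilon|r|)$, so $\|g'\|<\delta|r'|$. Moreover,

$$\|q'\|\le0.4\|q\|+(2+O(\delta))\epsilon\|a\||r|<4\epsilon\|a\||r'|. \tag{11}$$

Hence $x'\in\mathcal R$.

Finally, let $\Phi(q)=q-Q\Psi_{y(\xi)}(q)$. This continuous piecewise linear map has Lipschitz constant at most $0.35$. Considering each sign of $r[j]_i$ shows that $\Psi_{y(\xi)}(q^*(r,\xi))=\epsilon rj$. By (5), $Qj+2a=2(I+K)j$. Consequently

$$\Phi(q^*(r,\xi))-2\epsilon ra=q^*(-r,\xi).$$

On the other hand, (10) and the estimates already proved give

$$q'=\Phi(q)-2\epsilon ra+O(\delta\epsilon|r|),\qquad q^*(r',\xi')=q^*(-r,\xi)+O(\delta\epsilon|r|).$$

Subtracting yields the bound on $E'$. $\square$

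**Lemma 3.** *For small $\delta$, if $x_0\in\mathcal R$ and $\rho(\xi_0)<\eta/4$, then $\{\xi_k\}$ $\eta$-circulates around $\Gamma$.*

*Proof.* As long as $\xi_k$ remains in $\mathcal C$, Lemma 2 applies and each step moves $\xi$ by $O(\epsilon^3|r_k|)$. After $\lceil\log_2(1/\delta)\rceil$ steps we still have $\rho<\eta/2$, and from then on $E_k=O(\delta)$. Since $q^*(r,\xi)+q^*(-r,\xi)=2\epsilon|r|K|j|$, two further steps give

$$\xi_{k+2}=\xi_k+\Delta_k\big(G(\xi_k)+o_k\big),\qquad \Delta_k=2\gamma\epsilon^3|r_k|, \tag{12}$$

where $\|o_k\|\le\eta/8+O(\delta)\le\eta/4$.

By (6) and Taylor's theorem, such a double step decreases $\rho$ whenever $\rho(\xi_k)\ge\eta/2$. Induction gives $\rho(\xi_k)\le\eta/2+O(\epsilon^3)<\eta$ for all $k$. Likewise, every double step increases a continuous lift of $\vartheta$ by at least $\Delta_k/8$.

Since $\alpha_k\ge1/2$, we have $z_k\to0$, and hence $r_k\to0$. The identity

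$$z_{k+1}/z_k=1-\alpha_kz_k^{p-1}(1+z_k)$$

then forces $\sum z_k^{p-1}=\infty$. As $p\ge2$, Lemma 2 gives

$$|r_k|\ge\min(\varphi_0,\tfrac12)\,\sigma_k\ge\min(\varphi_0,\tfrac12)\,z_k^{p-1}.$$

Consecutive $|r_k|$ are comparable, so the sum of $\Delta_k$ over every second index diverges. The lift of $\vartheta(\xi_k)$ therefore tends to infinity with increments tending to zero. Thus each point of $\Gamma$ is the projection of a limit point of $\{\xi_k\}$. $\square$

The starting points in Lemma 3 form a nonempty open set. This proves part **(1)** for every admissible $S$ and $w^\circ$.

### 4.4 Running the program

By recording the time modulo three in the non-halting states, we may assume that no transition is a loop and that any three consecutive states of a run are distinct.

Give each state $i$ its own block of three coordinates, and let $P_i$ embed $\Re^3$ as that block. The configuration with state $i$ and counters $(m_1,m_2)$ has the *code*

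$$\bar\chi=P_i\,(1,2^{-m_1},2^{-m_2})^T.$$

A test state has two *branches*, and every other state has one. For a branch $\beta$ from $i$ to $i'$, put

$$B_\beta=P_{i'}\Lambda_\beta P_i^T+P_i\Lambda_\beta P_{i'}^T.$$

Here the diagonal matrix $\Lambda_\beta$ has the entry $1/2$ for an incremented counter, $2$ for a decremented counter, and $1$ elsewhere. Then $\|B_\beta\|\le2$, and $B_\beta$ maps the code of a configuration using $\beta$ to the next code. For the halting branch put $B_\beta=0$.

**Lemma 4.** *There are a rational matrix $V$, an integer $L\ge8$ and $\rho_0\in(0,1]$ with the following property. If a configuration has code $\bar\chi$ and uses branch $\beta$, and $\|\chi-\bar\chi\|\le\rho_0$, then*

$$V^T(V\chi)_+=L\chi-2B_\beta\chi.$$

*Moreover, $[V\chi]_1\ge1/2$ if $\beta$ is the halting branch, and $[V\chi]_1<0$ otherwise.*

*Proof.* Each branch $\beta$ has an integer vector $\psi_\beta$ with $\psi_\beta^T\bar\chi\ge1$ for configurations using $\beta$, and $\psi_\beta^T\bar\chi\le-1$ for all others. To construct it, put $-1$ on the first coordinate of every block other than that of the state of $\beta$. On that block use $(1,0,0)$ if there is no test. For a test of the first counter use $(-3,4,0)$ on the zero branch and $(3,-4,0)$ on the other, and similarly for the second counter.

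By Proposition 1(iii), padding with zero vectors, write

$$3I-B_\beta=\sum_{l=1}^Jo_{\beta l}o_{\beta l}^T$$

with $J$ independent of $\beta$. Since $\|o_{\beta l}\|^2\le5$ and $\|\bar\chi\|^2\le3$, we have $|o_{\beta l}^T\bar\chi|<4$.

For each $\beta$, give $V$ the $2J$ rows $5\psi_\beta\pm o_{\beta l}$ and $2J$ copies of the row $-5\psi_\beta$. Their inner products with any code have modulus at least one. Choose $\rho_0$ so that passing from $\bar\chi$ to $\chi$ changes these products by at most $1/2$.

The rows of each branch $\beta$ then contribute $50J\psi_\beta\psi_\beta^T\chi$ to $V^T(V\chi)_+$. The branch in use contributes $2(3I-B_\beta)\chi$ in addition. For large $L$, write

$$(L-6)I-50J\sum_\beta\psi_\beta\psi_\beta^T=\sum oo^T,$$

and append the rows $\pm o$. Each such pair contributes $oo^T\chi$, which proves the identity. Finally, place first a row $5\psi_\beta+o_{\beta1}$ of the halting branch. $\square$

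We now specify $S$ and $w^\circ$. Before choosing $\delta$, fix a rational $\zeta\in(0,1]$ such that $\zeta^2L\le1/4$ and $W=\zeta[V,\mathbf 1,\mathbf 1]$ has norm at most $1/2$. Constants in $O(\cdot)$ may depend on $\zeta$. Define $\theta$ by

$$\frac{\theta}{1+\theta}=\kappa\zeta^2L, \tag{13}$$

so that $0<\theta\le\kappa$.

By Proposition 1(iii), we can append rational rows to $W$ to obtain a matrix $[U,c_+,c_-]$ with Gram matrix $\operatorname{Diag}(I,1-\theta,1+\theta)$. The original rows index the switches. Put

$$S=-\theta UU^T+\frac{\theta}{1-\theta}c_+c_+^T-\frac{\theta}{1+\theta}c_-c_-^T,\qquad c=c_--c_+.$$

Then $\|S\|=\theta$, $\|c\|=\sqrt2$, $SU=-\theta U$ and $S^2c=\theta^2c$. Furthermore,

$$c=0\quad\text{and}\quad Sc=-2\theta\zeta\mathbf 1\qquad\text{on the switches}. \tag{14}$$

The vector $c$ will serve as a clock that makes $s$ vanish at every second step. For $s$ supported on the switches, identified with its restriction to them, we have $c_+^Ts=c_-^Ts$. Hence

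$$S(I-S)s=-\theta(1+\theta)\zeta\,UV^Ts-\theta(c_+^Ts)\,c. \tag{15}$$

Let $\bar\chi_t$ and $B_t$ be the code and the branch matrix at time $t$ on input $m$, and let $T\le\infty$ be the halting time. Put $\Omega=4/(\theta\zeta)$ and $\mu=2^{-m}\mu_0$. The small rational $\mu_0>0$ is chosen last, independently of $m$. Fix a rational $\xi_0$ with $\rho(\xi_0)<\eta/8$, and start from

$$z_0=\epsilon/2,\qquad r_0=0,\qquad q_0=0,\qquad g_0=\mu(U\bar\chi_0+\Omega c).$$

This point has the form required in part **(2)**. We write $O_*(\cdot)$ when the constant may depend on all choices that precede $\mu_0$.

Call the iterate $x_k$ *quiet* if

$$|r_k|+\|q_k\|+\|g_k\|\le\Omega\mu4^{-k}/\epsilon.$$

Suppose that $x_0,\dots,x_k$ are quiet. For small $\mu_0$, induction using (10) and $\sigma'\ge\sigma/2$ gives the following facts.

- The point $\xi$ has moved by less than $\eta/8$, and $|r_k|+\|q_k\|+\|g_k\|\le\sigma_k/10$. In particular, (8) holds.
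- We have $\alpha_k=1$, because the numerator of $\alpha_k^*$ is at least $\sigma_k^2$ and its denominator is smaller than that.
- At each switch, the first factor in (9) is $\kappa+O_*(\mu4^{-k})$ and lies in $[\kappa/2,2\kappa]$.

**Lemma 5.** *For small $\mu_0$ and every integer $0\le t\le T$, the iterates up to $x_{2t}$ are quiet and have $r=0$ and $q=0$. Moreover,*

$$g_{2t}=\mu\theta^{2t}\big((2/L)^tU\chi_t+\omega_tc\big),\qquad \|\chi_t-\bar\chi_t\|\le\rho_0,\quad \Omega/2\le\omega_t\le\Omega. \tag{16}$$

*Proof.* Consider a step from a quiet iterate with $r=0$, $q=0$ and $[g]_1\le0$. Then $[s]_1=0$, so (10) gives $r'=0$, $q'=0$ and

$$g'=Sg+(I-S)s,\qquad \|g'\|\le5\kappa\|g\|\le\|g\|/4.$$

Such a step therefore preserves quietness.

The claim holds for $t=0$. Assume it up to some $t<T$, so that $\|\chi_t\|\le3$. By (14) and Lemma 4, $[g_{2t}]_1<0$. At step $2t$ we have $s=\mu\theta^{2t}(2/L)^t\hat s$, where

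$$\hat s=\kappa\zeta(V\chi_t)_++O_*(\mu16^{-t}),\qquad \hat s\ge0,\qquad \|\hat s\|\le6\kappa.$$

By (14), each switch component of $g_{2t+1}$ is at most

$$\mu\theta^{2t}(-2\theta\zeta\omega_t+3\theta+12\kappa)<0.$$

Thus $s=0$ at step $2t+1$, and

$$g_{2t+2}=\theta^2g_{2t}+\mu\theta^{2t}(2/L)^tS(I-S)\hat s.$$

By (13), (15) and Lemma 4, this has the form (16) with

$$\chi_{t+1}=B_t\chi_t+O_*(\mu16^{-t}),\qquad \omega_{t+1}=\omega_t-\theta^{-1}(2/L)^tc_+^T\hat s.$$

Since $0\le c_+^T\hat s\le1$, the total decrease of $\omega$ is at most $2/\theta\le\Omega/2$.

It remains to bound the accumulated error. The error made at time $l\le t$ is multiplied by $B_t\cdots B_{l+1}$. Let $i_t$ denote the state at time $t$. If the product has two or more factors, the distinctness of three consecutive states reduces it to

$$P_{i_{t+1}}\Lambda_t\cdots\Lambda_{l+1}P_{i_{l+1}}^T.$$

At time $l+1$ the counters are at most $m+l+1$, and they never become negative. The product therefore has norm at most $2^{m+l+1}$. This bound also holds with one factor or none. Hence

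$$\|\chi_{t+1}-\bar\chi_{t+1}\|\le\sum_{l\ge0}2^{m+l+1}O_*(\mu16^{-l})=O_*(\mu_0)\le\rho_0.\qquad\square$$

If $T=\infty$, then $r$ and $q$ stay zero, $\xi$ stays at $\xi_0$, and $g_k$ and $z_k$ tend to zero. So $\{x_k\}$ converges. The next lemma, combined with Lemma 3, completes the proof of Theorem 1.

**Lemma 6.** *If $T<\infty$, the iterates remain quiet until one of them lies in $\mathcal R$ and has $\rho(\xi)<\eta/4$.*

*Proof.* Let $k_0=2T$. For $k\ge k_0$, split $g_k=\bar g_k+\tilde g_k$ with

$$\bar g_k=\mu\theta^{2T}\omega_TS^{k-k_0}c.$$

Then $\|\bar g_k\|\le2\Omega\mu4^{-k}$, and $\bar g_k\le0$ on the switches by (14). While the iterates are quiet, (9) and (10) therefore give

$$\|s\|\le2\kappa(|r|+\|\tilde g\|),\qquad \|\tilde g'\|\le5\kappa(|r|+\|\tilde g\|). \tag{17}$$

Put $\mu_1=\mu(2\theta^2/L)^T$. Lemmas 4 and 5 give $\|\tilde g_{k_0}\|\le3\mu_1$ and $[g_{k_0}]_1\ge\zeta\mu_1/2$. By (9), (10) and (17),

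$$\kappa\zeta\mu_1/5\le r_{k_0+1}\le\mu4^{-k_0},\qquad q_{k_0+1}=\epsilon r_{k_0+1}a,\qquad \|\tilde g_{k_0+1}\|\le15\kappa\mu_1.$$

Thus at $k_0+1$ we have

$$r\ne0,\qquad \|q\|<4\epsilon\|a\||r|,\qquad \|\tilde g\|\le75|r|/\zeta. \tag{18}$$

At a quiet iterate satisfying (18), both $s$ and $\tilde g'$ are $O(\epsilon|r|)$ by (17), and $r'=-(1+\delta+O(\epsilon))r$. Hence

$$|r|\le|r'|\le2|r|,\qquad \|\tilde g'\|<\delta|r'|/2.$$

Estimate (11) applies unchanged, so (18) holds at the next iterate too.

Let $k_1$ be the first $k\ge k_0+2$ with $\|\bar g_k\|\le\delta|r_k|/2$. For $k_0+2\le k<k_1$ we have $|r_k|<2\|\bar g_k\|/\delta$, and a step at most doubles $|r|$. By induction, for $k_0<k\le k_1$,

$$|r_k|\le32\,\Omega\mu4^{-k}/\delta,$$

which together with (18) makes $x_k$ quiet when $\delta$ is small.

The index $k_1$ is finite, since $|r_k|$ does not decrease and $\bar g_k\to0$. At $k_1$ we have $\|g\|<\delta|r|$. Quietness and (18) supply the other conditions. $\square$

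### 4.5 Below the threshold

Theorem 2 follows from the next lemma with $H=A^TA$, $g_k=\nabla f(x_k)$, $D_k=\alpha_k\operatorname{Diag}(d_k)$ and $o_k=0$. Note that $\nabla f$ always lies in the range of $H$.

**Lemma 7.** *Let $H$ be positive semidefinite and $\bar\alpha\|H\|<2$. There is a constant $C$ with the following property. If the $D_k$ are diagonal with entries in $[0,\bar\alpha]$, the vectors $g_0$ and $o_k$ lie in the range of $H$, and $g_{k+1}=g_k-HD_kg_k+o_k$, then for every $k^*$*

$$\sum_{k<k^*}\|D_kg_k\|\le C\Big(\|g_0\|+\sum_{k<k^*}\|o_k\|\Big).$$

*Proof.* We use induction on the order of $H$, the cases of order zero and $H=0$ being trivial. By superposition we may assume that all $o_k=0$. Call the sum on the left the *length* of the run. Let $\mathcal E(g)=g^TH^\dagger g$, where $H^\dagger$ is the pseudoinverse. Then

$$\mathcal E(g_k)-\mathcal E(g_{k+1})\ge(2-\bar\alpha\|H\|)\,g_k^TD_kg_k. \tag{19}$$

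We claim that, for some $\gamma_0\in(0,1)$, every run with $\mathcal E(g_0)=1$ and $\mathcal E(g_{k^*})\ge1-\gamma_0$ has length at most one. Otherwise there is a sequence of runs of length greater than one in which the loss of $\mathcal E$ tends to zero and $g_0\to g^*\ne0$.

Let $Z=\{i:[g^*]_i=0\}$, and let $Y\ne\emptyset$ be its complement. Cut each run at the first iterate, if there is one, whose distance from $g^*$ exceeds $\frac12\min_{i\in Y}|[g^*]_i|$. Before the cut, the components $[g_k]_i$ with $i\in Y$ are bounded away from zero. So (19) shows that $\sum\|[D_kg_k]_Y\|\to0$ over the cut runs.

The subvectors $[g_k]_Z$ satisfy the recursion of the lemma with the smaller matrix $H_{ZZ}$ and the forcing terms $-H_{ZY}[D_kg_k]_Y$. These terms and $[g_0]_Z$ lie in the range of $H_{ZZ}$, because $H$ is positive semidefinite. Since $[g_0]_Z\to0$, the induction hypothesis gives $\sum\|[D_kg_k]_Z\|\to0$ as well. The cut runs thus have lengths tending to zero. Eventually, then, no run is cut, which contradicts their lengths exceeding one. This proves the claim.

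Now divide an arbitrary run into pieces, ending a piece when $\mathcal E$ first falls below $1-\gamma_0$ times its value at the start of that piece. By the claim and homogeneity, a piece starting at $g$ has length at most $(1+\bar\alpha\|H\|^{1/2})\,\mathcal E(g)^{1/2}$, where the second term accounts for its last step. These bounds decrease geometrically, and summing them proves the lemma. $\square$

## 5 A Small Example

Non-convergence from an open set already occurs with fourteen variables. Omit the block $w$ and put $\tilde u=u-2$. Let $\ell=2$, write $\xi=(\xi^1,\xi^2)$, and take

$$G(\xi)=\big(\xi^2+\phi(\xi^1),\ -\xi^1+\phi(\xi^2)\big),\qquad \phi(t)=|t+1|-|t-1|-t,$$

on the annulus $\mathcal C=\{1/2\le\|\xi\|\le4\}$.

We have $\xi^TG=\|\xi\|^2$ for $\|\xi\|\le1$. For $\|\xi\|\ge3$ we have $\xi^TG\le2\sqrt2\|\xi\|-\|\xi\|^2<0$. Since $\phi(t)/t\in(-1,1]$ for $t\neq0$, also $\xi^2[G]_1-\xi^1[G]_2>0$ on $\mathcal C$.

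Apply Lemma 1 with a sufficiently small tolerance, and use $\xi=\epsilon X-5\cdot\mathbf 1$ so that $X\ge\mathbf 1$. Lemma 2 is unchanged. The proof of Lemma 3 applies with the radius and the clockwise angle in place of $\rho$ and $\vartheta$. From any point of $\mathcal R$ with $1<\|\xi\|<3$, the iterates stay in the annulus and turn around it infinitely often.

On $\mathcal C$, the field $G$ is exactly a combination of the seven functions $|\xi^l\pm1|$, $|\xi^l+4|$ ($l=1,2$) and $|1|$. So there are seven motors and three sensors. With $z$, $u$ and the two components of $X$, this gives $n=14$.

## 6 Discussions

The closest counterexample we know is that of Bolte and Pauwels [5], in which steepest descent with exact line search fails to converge on a specially interpolated smooth convex function. In Theorem 1 the objective is a rational convex quadratic, the steps are capped, and the failure occurs on an open set. The slow variable $z$ reflects the obstruction noted in [8, Example 2], where a scaled Łojasiewicz inequality is shown to fail for the logarithmic kernel. That example does not itself produce non-convergence.

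Several ideas in the proofs have precedents. The zigzag of exact line search was analyzed by Akaike [2]. Oscillation-driven drift along a set of minimizers appears in Arora, Li and Panigrahi [3]. There it comes from third derivatives, whereas here it comes from the scaling alone. The simulation of machines by piecewise linear maps, and the resulting undecidability of stability questions, are developed in [4, 13, 17]. Chatziafratis, Roughgarden and Wang [7] encoded polynomial-space computations in online gradient descent with varying losses. The induction in Lemma 7 is in the spirit of the work of Meshulam [15] and of Güntürk and Thao [12] on products of projections; the latter proves finite length for relaxed projections applied one at a time.

Theorem 1 relies on the sign dependence in (2) and on $p\ge2$. It makes no assertion about $p=1$ or about the sign-independent scalings $d=x^p$ used in the experiment of [19]. Part **(2)** concerns exact arithmetic, and we do not claim that its convergent runs survive perturbation. The borderline case $\hat\alpha\|A\|^2=2$ is covered by neither theorem.
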